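\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}
\usepackage{fullpage}

\newcommand{\Sim}{\textsf{Sim}}
\newcommand{\Simmax}{\textsf{Sim}_{\max}}
\newcommand{\Aux}{\textsf{Aux}}
\newcommand{\aux}{\textsf{aux}}
\newcommand{\supp}{\textsf{supp}}
\newcommand{\agr}{\textsf{agr}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill \ensuremath{\Box}}
\newcommand{\head}[1]{\vspace{1ex}\noindent\textbf{#1}}

\title{Robust De-anonymization by Consensus \\
(A Short Proof of the Corrected Narayanan--Shmatikov Theorem)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a one-paragraph proof that logarithmically many noisy attribute
values suffice to reconstruct a record of an arbitrary database. The
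adversary outputs the longest record that mostly agrees with every
candidate. The analysis is a single union bound and needs no triangle
inequality.

This is a corrected form of the main theorem of Narayanan and Shmatikov.
The theorem cannot be proved exactly as printed: we give two
counterexamples, each of which defeats every algorithm. Our proof assumes
that the noise does not depend on which attributes are sampled. It gives
all of the original constants when similarity is normalized by the larger
of two supports. Under the original normalization, by their union, it
loses a factor of $1+\delta$ in similarity, and this loss is optimal.
\end{abstract}

\section{Introduction}

A table of ratings or purchases says a great deal about the people in it,
even when their names have been deleted. Someone who knows a few entries
of a row can often work out the rest. Narayanan and Shmatikov~\cite{NS}
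demonstrated this on the Netflix Prize dataset and explained it by a
general theorem. Their Theorem~1 says that, in any database of $N$ records,
\begin{equation}\label{eq:m}
m \;\geq\; \frac{\log N-\log\epsilon}{-\log(1-\delta)}
\end{equation}
random attribute values of a target, each known up to similarity
$1-\epsilon$, determine the whole target up to similarity
$1-\epsilon-\delta$ with probability $1-\epsilon$. We call this the
\emph{printed statement}.

The proof in~\cite{NS} argues that all records matching the adversary's
knowledge resemble the target. There are two obstacles. A matching record
may contain the target and much else besides. Also, two values may be
similar to the same noisy observation without being similar to each other.
We avoid both obstacles by never comparing the other candidates with the
target. The target is a candidate, so a prediction that agrees with all
candidates agrees with the target. It remains only to see that a long
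enough prediction of this kind exists, and the noisy copy of the target is
one.

\head{Our contributions.}
Our first contribution is the short proof (section~\ref{general}). It
applies to every database, every target, and every similarity measure on
attributes, provided that the noise is fixed before the attributes are
sampled. It has the sample size~\eqref{eq:m} and success probability
$1-\epsilon$ of the printed statement. It reaches similarity
$1-\epsilon-\delta$ if the similarity of records is normalized by the
larger support, by the target's support, or as in the usual cosine
measure. With the normalization of~\cite{NS}, it reaches
$(1-\epsilon)\frac{1-\delta}{1+\delta}$.

Our second contribution is a matching lower bound (section~\ref{sharp}).
For no $\delta$ can $\frac{1-\delta}{1+\delta}$ be replaced by a larger
number, even for boolean data known exactly. In particular, the printed
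statement itself is false, and no change of algorithm repairs it.

Our third contribution shows that the assumption on the noise cannot be
dropped (section~\ref{adaptive}). Thus our theorem falls short of the
printed statement in two respects, and in each of them the printed
statement fails. The counterexamples play no part in the short proof.

\section{Related work}

The closest earlier works, besides~\cite{NS}, are those of Datta, Sharma,
and Sinha~\cite{DSS} and of Merener~\cite{Merener}. Both reanalyze the
attack. Datta \emph{et al.} point out a gap in the original proof and
analyze a variant with an asymmetric similarity measure. Merener selects
a candidate of minimum support. (These details are quoted from memory.)
We claim no priority for noticing that the original proof needs repair,
or for the noiseless case of our upper bound.

The union bound we use is the one in~\cite{NS}. In learning theory it is
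the Occam's razor argument of Blumer \emph{et al.}~\cite{BEHW}. Cohen
\emph{et al.}~\cite{CMMS} learn set-valued functions from exact positive
examples with logarithmic sample complexity. For a single set, their
maximum-likelihood rule again selects the smallest consistent candidate.

By contrast, our adversary need not output a record of the database. As
section~\ref{algorithm} shows, no rule that does so can work for general
similarity measures. Answering with a center of the set of consistent
objects is a standard idea in optimal recovery~\cite{MR}, and the need to
answer outside the given class is known in multiclass
learning~\cite{DS}. To our knowledge, the longest-consensus rule, its
analysis through the noisy copy, and the two lower bounds are new. None of
our proofs relies on a result from these papers.

\section{Model}
\label{model}

\noindent\textbf{Database.}
A database $D$ consists of $N$ records in $X^M$, where the set $X$ of
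values contains a null value $\perp$. The support $\supp(r)$ is the set of
columns where $r$ is not null, and $|r|=|\supp(r)|$ is the \emph{length}
of $r$. Records of $D$ have positive length.

\head{Similarity.}
We are given a symmetric function $\Sim\colon X\times X\to[0,1]$. It is $0$
if either argument is null, and $\Sim(x,x)=1$ for non-null $x$. Fix
$0<\epsilon,\delta<1$. Two values are \emph{close} if their similarity is
at least $1-\epsilon$. Two records \emph{agree} in a column if their values
there are close, and $\agr(r,s)$ counts these columns. All such columns lie
in both supports. For records, let
\[
\Sim(r,s)=\frac{\sum_i \Sim(r_i,s_i)}{|\supp(r)\cup\supp(s)|},
\qquad
\Simmax(r,s)=\frac{\sum_i \Sim(r_i,s_i)}{\max(|r|,|s|)}.
\]
The first measure is that of~\cite{NS}. A lower bound on the second remains
valid if its denominator is replaced by $|r|$, or by the cosine
normalization $\sqrt{|r|\,|s|}$.

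\head{Adversary model.}
Given a target $r\in D$, the sampler $\Aux$ draws $m$ columns uniformly from
$\supp(r)$. This is the meaning of random selection used by the proof
in~\cite{NS}. Our results hold both with and without replacement. For each
column $i$ drawn, the adversary receives $i$ and a value $\aux_i$ close to
$r_i$.

The noise is \emph{oblivious} if these values are read from a \emph{noisy
copy} of $r$ that is fixed before the columns are drawn. A noisy copy is a
possibly random record $w$ that has the same support as $r$ and agrees with
$r$ throughout it. This covers exact values, rounding, and independent
errors, as well as errors correlated across columns. The adversary knows
neither $w$ nor its distribution.

\head{Privacy breach.}
We use Definition~2 of~\cite{NS}, for either measure of similarity.

\begin{definition}
\label{def:breach}
$D$ can be $(\theta,\omega)$-deanonymized if some algorithm, given $D$ and
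$\Aux(r)$ for a uniformly random $r\in D$, produces with probability at
least $\omega$ a record whose similarity to $r$ is at least $\theta$.
\end{definition}

The output is a prediction of the target's attributes. The definition does
not require it to belong to $D$, and it does not limit the running time.

\section{De-anonymization algorithm}
\label{algorithm}

A record $s\in D$ \emph{matches} if $s_i$ is close to $\aux_i$ in every
sampled column. The target always matches.

\head{Algorithm Consensus.}
\begin{enumerate}
\item Find the matching records.
\item Call $y\in X^M$ a \emph{consensus} if $\agr(y,s)\geq(1-\delta)|y|$
for every matching record $s$. Output a longest consensus.
\end{enumerate}

The all-null record is a consensus, so there is always an output. It
depends only on the set of matching records, and so for a given $D$ the
second step is a finite table.

To see why the second step looks outside $D$, let two ratings have
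similarity $1$ if they differ by at most one star, and $0$ otherwise. Let
$D$ have two records, one giving every movie one star and the other giving
every movie three. Let the noisy copy of each give every movie two stars.
Then $\aux$ is independent of the target, and any algorithm that outputs a
record of $D$ obtains similarity $0$ half of the time, however large $m$
is. Predicting two stars everywhere always obtains similarity $1$.

\subsection{Analysis: general case}
\label{general}

\begin{theorem}
\label{thm:main}
Let $m$ satisfy~\eqref{eq:m} and let the noise be oblivious. For every
target $r\in D$, with probability at least $1-\epsilon$, the output $y$ of
Algorithm Consensus satisfies
\[
\Simmax(r,y)\;\geq\;(1-\epsilon)(1-\delta)\;\geq\;1-\epsilon-\delta
\qquad\text{and}\qquad
\Sim(r,y)\;\geq\;(1-\epsilon)\,\frac{1-\delta}{1+\delta}.
\]
\end{theorem}

\noindent{\bf Proof.}
Fix the noisy copy $w$. A record $s\in D$ with $\agr(w,s)<(1-\delta)|w|$
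matches with probability at most $(1-\delta)^m$, since it must agree with
$w$ in every sampled column. Hence, except with probability at most
$N(1-\delta)^m\leq\epsilon$, no such record matches. In that case $w$ is a
consensus, so $|y|\geq|w|=|r|$. Since $r$ matches,
$\agr(y,r)\geq(1-\delta)|y|$. The numerator of both similarities is
therefore at least $(1-\epsilon)(1-\delta)|y|$. Their denominators are,
respectively, $|y|$ and at most $|y|+|r|-\agr(y,r)\leq(1+\delta)|y|$. \qed

\vspace{1ex}
For $\Simmax$, these are exactly the parameters of the printed statement.
We also recover its conclusion for $\Sim$ in the following cases.

\begin{corollary}
\label{cor:printed}
Under the hypotheses of Theorem~\ref{thm:main}, $D$ can be
$(1-\epsilon-\delta,1-\epsilon)$-deanonymized with respect to $\Sim$ if any
one of the following holds:
\begin{itemize}
\item[(a)] all records of $D$ have the same support;
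\item[(b)] the similarity of attributes is always $0$ or $1$, and
$\delta\leq\epsilon$;
\item[(c)] $m\geq \log\frac{N}{\epsilon}\big/\log\frac{2-\delta}{2-2\delta}$.
This bound is at most twice the bound~\eqref{eq:m}.
\end{itemize}
\end{corollary}

\noindent{\bf Proof.}
For (a), discard the columns that are null throughout $D$, after which
$\Sim(r,y)=\Simmax(r,y)$. For (b), close values have similarity $1$, so the
factor $1-\epsilon$ disappears from the numerator, and
$\frac{1-\delta}{1+\delta}\geq1-2\delta\geq 1-\epsilon-\delta$. For (c),
apply the theorem with $\delta'=\delta/(2-\delta)$ in place of $\delta$.
Then $1-\delta'=\frac{2-2\delta}{2-\delta}$ and
$\frac{1-\delta'}{1+\delta'}=1-\delta$. The comparison with~\eqref{eq:m}
follows from $(1-\delta')^2\leq\frac{1-\delta'}{1+\delta'}$. \qed

\head{Transitive closeness and running time.}
The proof in~\cite{NS} tacitly treats closeness as transitive. If it is,
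then any noise produces the same matching records as exact values do, so
Theorem~\ref{thm:main} and Corollary~\ref{cor:printed} hold without the
assumption of obliviousness. Moreover, the adversary can then output a
shortest matching record $s$, found in one pass over $D$. Indeed,
$|s|\leq|r|$, and when $w=r$ is a consensus we have
$\agr(r,s)\geq(1-\delta)|r|$, so the last two sentences of the theorem's
proof apply with $(r,s)$ in place of $(y,r)$. For general similarity
measures, we do not claim that a longest consensus can be found
efficiently.

\subsection{Analysis: optimality of the threshold}
\label{sharp}

We now show that the factor $1+\delta$ is forced by the union in the
denominator of $\Sim$. The database will consist of popular items, which
everyone has, and a tail of items held independently. The density of the
tail is chosen so that guessing tail items neither helps nor hurts.

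\begin{theorem}
\label{thm:sharp}
Let $0<\delta<1$ and $\frac{1-\delta}{1+\delta}<\theta\leq1$. There are
arbitrarily small $\epsilon>0$, each with a database $D$ over
$X=\{1,\perp\}$ and an $m$ satisfying~\eqref{eq:m}, such that $D$ cannot be
$(\theta,1-\epsilon)$-deanonymized with respect to $\Sim$ from $m$ exact
attribute values.
\end{theorem}

\noindent{\bf Proof.}
Choose a rational $q$ with $\frac{1-\delta}{1+\delta}<q<\theta$, and let
$p=q/(1+q)$. Then
\begin{equation}\label{eq:p}
q+(1-q)p\;=\;2p\;>\;1-\delta .
\end{equation}
We will choose $m$ and $N$ below. The database has $qn$ \emph{popular}
columns, in which every record is non-null, and $L=(1-q)n/p$ \emph{tail}
columns. For each set $J$ of rows, a fraction $p^{|J|}(1-p)^{N-|J|}$ of the
tail columns is non-null in exactly the rows of $J$. For any $N$, there are
arbitrarily large $n$ that make all these counts integers. In a uniformly
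random tail column, the records are non-null independently with
probability $p$. Every record has length $qn+pL=n$.

\begin{lemma}
\label{lem:few}
Let $K=\lceil (1+q)^2/(p(\theta-q)^2)\rceil$. For any $y\in X^M$, at most
$K$ records $s\in D$ have $\Sim(s,y)\geq\theta$.
\end{lemma}

To prove the lemma, let $T$ be the set of tail columns in $\supp(y)$, let
$t=|T|$, and let $a_s=|T\cap\supp(s)|$. If $\Sim(s,y)\geq\theta$, then
\[
qn+a_s\;\geq\;\theta(n+t-a_s)\;\geq\;\theta n+q(t-a_s),
\qquad\text{so}\qquad
a_s-pt\;\geq\;\frac{(\theta-q)n}{1+q}.
\]
The vectors $\mathbf{1}_{\supp(s)}-p\mathbf{1}$, restricted to the tail,
are pairwise orthogonal by independence. Each has squared norm
$p(1-p)L\leq n$, and its inner product with $\mathbf{1}_T$ is $a_s-pt$.
Bessel's inequality gives $\sum_s(a_s-pt)^2\leq nt\leq n^2/p$, which proves
the lemma. Note that $K\geq2$, and that $K$ does not depend on $m$, $N$,
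or $n$.

All records have the same length, so given $\aux$ the target is uniform
among the matching records. By Lemma~\ref{lem:few}, whenever at least $2K$
records match, every algorithm fails with conditional probability at least
$\frac12$.

Consider first sampling with replacement. Exactly $k$ of the $m$ draws fall
in the tail with probability $b_k=\binom mk(1-q)^kq^{m-k}$.
By~\eqref{eq:p}, $\sum_k b_kp^k=(2p)^m$, so we can fix $k$ with
$b_kp^k\geq(2p)^m/(m+1)$. Set
\[
N=1+\lceil4Kp^{-k}\rceil\leq5Kp^{-k},
\qquad
\epsilon=N(1-\delta)^m ,
\]
so that~\eqref{eq:m} holds with equality. Given the target, and given that
$k$ draws fall in the tail, the other records match independently with
probability $p^k$. The number that match is binomial with mean
$\mu\geq4K$. By Chebyshev's inequality, it is below $2K$ with probability
at most $4/\mu\leq\frac12$. Every algorithm therefore fails with
probability at least
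\[
\frac{b_k}{4}\;\geq\;\frac{N(2p)^m}{20K(m+1)}\;=\;\rho_m\,\epsilon,
\qquad\text{where}\quad
\rho_m=\frac{1}{20K(m+1)}\left(\frac{2p}{1-\delta}\right)^m .
\]
By~\eqref{eq:p}, $\rho_m\to\infty$. For large $m$, the probability of
failure thus exceeds $2\epsilon$, and $\epsilon\leq1/\rho_m$ is as small as
we wish.

Sampling without replacement changes the probability of any event by at
most the probability of a repeated draw, which is at most $m^2/n$. Taking
$n>m^2/\epsilon$ covers this case as well. \qed

\vspace{1ex}
Choosing $\theta<1-\delta$ and $\epsilon\leq1-\delta-\theta$ refutes the
printed statement for every $\delta$. Applying Theorem~\ref{thm:sharp} with
any parameter larger than $\delta/(2-\delta)$ in place of $\delta$ shows,
in the same way, that the coefficient of $\log\frac N\epsilon$ in
Corollary~\ref{cor:printed}(c) cannot be reduced.

\subsection{Analysis: noise that depends on the sample}
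\label{adaptive}

Read literally, the printed statement also lets $\Aux$ choose its errors
after seeing all of the sampled columns. For a general similarity measure,
this can make reconstruction impossible. The next database has no null
entries, so $\Sim$ and $\Simmax$ give the same similarity to the target.

\begin{theorem}
\label{thm:adaptive}
Let $\epsilon+\delta<1$ and $\omega>0$. There are a database $D$ without
null entries, a $\{0,1\}$-valued similarity on attributes, and a
non-oblivious sampler $\Aux$ satisfying~\eqref{eq:m}, such that $D$ cannot
be $(1-\epsilon-\delta,\omega)$-deanonymized.
\end{theorem}

\noindent{\bf Proof.}
Let $\ell$ be a large prime. Index the columns by $\F_\ell$ and the records
by the points $P\in\F_\ell^2$. Record $P$ has the value $(i,P)$ in column
$i$. Let $m=O(\log\ell)$ be the least integer satisfying~\eqref{eq:m} for
$N=\ell^2$. Besides these pairs and $\perp$, the set $X$ contains all
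polynomials $f(u)=c+i_1u+\dots+i_mu^m$ over $\F_\ell$. Such a polynomial
has similarity $1$ with $(i,P)$ if $i\in\{i_1,\dots,i_m\}$ and $P$ lies on
the graph of $f$. All other pairs of distinct values have similarity $0$.

After drawing columns $i_1,\dots,i_m$, the sampler reports in each of them
the polynomial $f$ above, with the unique $c$ for which its graph contains
the target. These values are close to the true ones. Given $\aux$, the
target is uniform on the $\ell$ points of this graph.

Let $i$ be an unsampled column. Any predicted value is close to $(i,P)$ for
at most $m$ points $P$ of the graph. This is clear for a pair or $\perp$. A
polynomial close to some $(i,P)$ has $i$ among its non-constant
coefficients, so it differs from $f$, and the two graphs share at most $m$
points. Each unsampled column therefore contributes at most $m/\ell$ in
expectation to the numerator of $\Sim$, and the sampled columns together
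contribute at most $m$. The expected similarity is at most $2m/\ell$. By
Markov's inequality, the probability of success is at most
$2m/(\ell(1-\epsilon-\delta))$, which is below $\omega$ for large $\ell$.
\qed

\section{Conclusions}

The general de-anonymization theorem rests on two facts: the target always
matches, and its noisy copy is a consensus with high probability. Together
they give the constants of Narayanan and Shmatikov when similarity is
normalized by the larger support, and the optimal dependence on $\delta$
when it is normalized by the union. The corrections do not affect the
experiments of~\cite{NS}. Under oblivious noise, they cost at most a factor
of two in the amount of background knowledge.

It would be interesting to know for which non-transitive similarity
measures the guarantee of Theorem~\ref{thm:main} can be achieved in
polynomial time.

\appendix
\section{Glossary of terms}

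\begin{tabular}{|l|l|}
\hline
Symbol & Meaning \\
\hline
$D$, $N$, $M$ & Database and its numbers of records and columns \\
$r$, $w$, $y$ & Target, its noisy copy, and the adversary's output \\
$|r|$ & Number of non-null entries of $r$ \\
$m$ & Number of columns drawn by $\Aux$ \\
$\agr(r,s)$ & Number of columns in which $r$ and $s$ are close \\
$\Sim$, $\Simmax$ & Similarity normalized by the union, or by the larger support \\
$\epsilon$ & Tolerance for closeness, and probability of failure \\
$\delta$ & Fraction of a consensus that may disagree with a matching record \\
\hline
\end{tabular}

\end{document}
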